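\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]
\def\Z{\mathbb{Z}}
\def\P{\mathbf{P}}
\def\E{\mathbf{E}}
\def\A{\mathcal{A}}
\def\F{\mathcal{F}}
\def\I{\mathcal{I}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\begin{center}
{\Large\bf Infinite Viterbi alignments in two state hidden Markov random fields with a weak signal}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\large\bf Abstract}

\smallskip\noindent
In a two state hidden Markov chain with positive transition probabilities and distinct emission distributions, the maximum a posteriori, or Viterbi, alignment converges almost surely as more data are observed. We ask whether this remains true when the hidden process is the zero-field Ising model on $\Z^d$, $d\ge3$, observed on growing cubes. For a sufficiently weak signal in Gaussian noise, the answer changes exactly at the critical coupling of the hidden field. Above it, the infinite Viterbi alignment exists. Below it, the alignments fail to converge along every deterministic sequence of growing centred cubes. They alternate between two limits, following the sign of a statistic whose scaling limit is a Brownian motion. Convergence fails in the same way for all distinct, symmetric and sufficiently weak emission distributions. The proof also establishes chaotic size dependence, with a two-point metastate and an arcsine law, for the nearest-neighbour random field Ising model in $d\ge3$ with free or periodic boundary, at low temperature and weak symmetric disorder. The critical coupling itself is not treated.

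\bigskip\noindent{\large\bf Keywords}

\smallskip\noindent
Hidden Markov random fields, Viterbi alignment, Viterbi training, random field Ising model, chaotic size dependence, metastate

\section{Introduction}

Let $Y=(Y_u)_{u\in\Z^d}$, $d\ge3$, be a Markov random field with two states, $+1$ and $-1$, in which every pair of disagreeing neighbours carries the weight $e^{-J}$, $J>0$. This is the Ising model, the spatial form of a symmetric two state Markov chain. Write $J_c$ for its critical coupling. If $J<J_c$, the law of $Y$ is unique and its correlations decay exponentially. If $J>J_c$, we take $Y$ to follow the plus phase, the minus phase or a mixture of the two. Given $Y$, the observations $X_u$ are independent, and $X_u$ has the {\it emission} distribution $P_{Y_u}$ with density $f_{Y_u}$.

A {\it Viterbi alignment} on a finite window $V$ is a maximum a posteriori estimate of $Y_V$, that is, a maximizer of
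\begin{equation}\label{map}
\P(Y_V=y)\prod_{u\in V}f_{y_u}(X_u),\qquad y\in\{-1,1\}^V .
\end{equation}
Estimates of this kind have been used in image restoration since \citet{GG}. An {\it infinite Viterbi alignment} is a sitewise limit of Viterbi alignments on the cubes $V_n=\{-n,\dots,n\}^d$.

For hidden chains, such limits were first constructed by \citet{CR}. \citet{LK07} proved that with two states and positive transition probabilities the limit exists as soon as $P_+\ne P_-$. Later work treats more states \citep{LK10}, pairwise Markov models \citep{LS} and continuous state spaces \citep{ChR}. The limit is what gives Viterbi training a deterministic asymptotic bias, which can then be corrected \citep{LK08}. All of these results concern a one-dimensional index set. {\em Do two states still guarantee an infinite alignment when the data form a three-dimensional image?}

We answer this for weak signals and $J\ne J_c$. One might expect a rapidly mixing hidden field to be the favourable case, but the reverse is true. With a weak signal in Gaussian noise, {\em the infinite Viterbi alignment exists if $J>J_c$ and does not exist if $J<J_c$} (Theorem~\ref{main}). How weak the signal must be depends on $d$ and $J$. When $J<J_c$, the choice between two competing limits is asymptotically a fair coin, independent of the data in any fixed window. As a result, even a single step of Viterbi training has no limit (Corollary~\ref{cor}). Posterior marginals, in contrast, always converge, being bounded martingales.

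In statistical mechanics, oscillation of this kind is called {\em chaotic size dependence}, and it is described by a {\em metastate} \citep{AW,NS92,NS97}. The random field Ising model in $d\ge3$ is a standard example in which it is expected. Theorem~\ref{case3} proves it at low temperature and weak disorder. We know of no earlier proof for the nearest-neighbour model with a bulk field of fixed strength.

We borrow the simultaneous reversal of spins and field from \citet{DZ}, and the coarse graining of contours from \citet{Cha} and \citet{FFS}. Here these tools have to work for a dependent field, for the non-local boundary interaction contained in \eqref{map}, and within the losing phase as well as the winning one.

\section{Preliminaries}\label{prelim}

Distances and diameters refer to the maximum norm. The {\it periodic distance} on $V_n$ is the distance modulo $2n+1$. Let $V_\ell(u)=u+V_\ell$ and $S_n=V_n\setminus V_{n-1}$. For a finite $A\subset\Z^d$, let $\partial A$ be the set of nearest-neighbour edges with exactly one end in $A$, and let $\partial_nA$ consist of those having both ends in $V_n$. A superscript $A$ on a configuration or a field reverses its signs on $A$. We write $M(y)=\{u:y_u=-1\}$. A {\it minus cluster} is a component of $M(y)$ when sites at distance one are joined, and its {\it width} is its diameter plus one.

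The observations enter \eqref{map} only through the field
$$h_u=\tfrac12\log\big(f_+(X_u)/f_-(X_u)\big).$$
The emissions are {\it symmetric} if $h_u$ has under $P_-$ the law that $-h_u$ has under $P_+$. They are {\it $\epsilon$-weak} if $\E\exp(|h_u|/\epsilon)\le e$.

\begin{example}\rm
In the {\it Gaussian model}, $X_u=\mu Y_u+Z_u$ with $0<\mu\le1/2$ and independent standard normal $Z_u$. Here $h_u=\mu X_u$, and the emissions are symmetric and $2\mu$-weak. A binary symmetric channel is $\epsilon$-weak when its error probability is close enough to $1/2$.
\end{example}

By the Markov property, the logarithm of \eqref{map} on $V_n$ equals, up to a term free of $y$, the {\it score}
\begin{equation}\label{score}
H_n(y;h)=-J|\partial_nM(y)|-\Phi_n(M(y)\cap S_n)+\sum_{u\in V_n}h_uy_u ,
\end{equation}
where $\Phi_n(\emptyset)=0$. We call this $\Phi_n$ the {\it marginal} boundary term. We also allow the {\it free} term $\Phi_n=0$, and the {\it periodic} term, which charges $J$ for each disagreement between matching sites of opposite faces.

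For $\beta<\infty$, a score $H$ on a finite set has {\it free energy} $\beta^{-1}\log\sum e^{\beta H}$ and {\it Gibbs distribution} proportional to $e^{\beta H}$. For $\beta=\infty$ these mean the maximum of $H$ and the uniform distribution on its maximizers. Only $\beta=\infty$ is needed for alignments.

Split the configurations on $V_n$ into classes $\Omega_n^+$ and $\Omega_n^-$ according to the majority sign on one fixed face of $V_n$. A face has an odd number of sites. Let $F_n^\pm(h)$ and $\nu_n^\pm$ be the free energy and the Gibbs distribution of \eqref{score} on $\Omega_n^\pm$, and put
$$\Gamma_n=F_n^+(h)-F_n^-(h).$$
For $\beta=\infty$ and $\Gamma_n\ne0$, every maximizer of \eqref{score} lies in the class with the sign of $\Gamma_n$.

For a finite set $U$, fix all states outside $U$ to be $+1$, or all to be $-1$. Score a configuration by $\sum_Uh_uy_u$ minus $J$ times the number of disagreeing edges. Denote the resulting free energies by $G_U^\pm(h)$ and the Gibbs distributions by $\pi_U^\pm$. Clearly
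\begin{equation}\label{surface}
|G_U^+-G_U^-|\le J|\partial U|.
\end{equation}
By the FKG inequality, these Gibbs distributions increase stochastically with the field and with the boundary values. Hence $\pi_U^+$ decreases to a limit $\pi^+$, and $\pi_U^-$ increases to a limit $\pi^-\le\pi^+$, as $U\uparrow\Z^d$. The monotonicity passes to $\beta=\infty$ by taking limits. All our free energies are convex and 1-Lipschitz in $h$ for the $\ell^1$ norm. Along a segment with direction $g$, their derivative is almost everywhere the Gibbs mean of $\sum g_uy_u$.

Suppose that $\beta=\infty$ and that the $h_u$ are conditionally independent with atomless laws. Then almost surely there are {\it no ties}: all the finite maximization problems above have unique solutions, whatever the boundary values. In this case $\pi_U^\pm$ and $\pi^\pm$ are point masses at configurations $v_U^\pm$ and $v^\pm$. Call $y$ {\it optimal on $U$} if no change within $U$ improves its score.

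\begin{lemma}\label{exchange}
If there are no ties and $y,y'$ are optimal on a finite set $U$, then no nearest-neighbour component of $\{u:y_u>y'_u\}$ is contained in $U$.
\end{lemma}
\begin{proof}
Exchange the values of $y$ and $y'$ on such a component. The field terms cancel, and the total number of disagreeing edges does not increase. One of the two changes therefore does not lower the score, which contradicts uniqueness.
\end{proof}

Suppose that $v^+_{V_\ell(u)}$ and $v^-_{V_\ell(u)}$ agree at $u$. By monotonicity, the observations on $V_\ell(u)$ then fix the state at $u$ of every Viterbi alignment on every window containing $V_{\ell+1}(u)$, whatever is observed elsewhere. Adapting the term of \citet{LK07}, we say that $u$ {\it has a barrier}. Thus, in the absence of ties, $v^+=v^-$ implies that every site has a barrier and that the infinite alignment exists.

We need two properties of the boundary term.

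\begin{lemma}\label{boundary}
Let $\Phi_n$ be free, periodic, or marginal with $J<J_c$. Then $\Phi_n(M)=\Phi_n(S_n\setminus M)$. Moreover, for every $\eta>0$ there is $R\ge1$, independent of $n$, such that
\begin{equation}\label{local}
\Phi_n(M\setminus T)\le\Phi_n(M)+\eta|T|
\end{equation}
whenever $T\subset M\subset S_n$ and no site of $M\setminus T$ is within periodic distance $R$ of $T$.
\end{lemma}
\begin{proof}
For the free and periodic terms, take $R=1$. The marginal term is symmetric because the law of $Y$ is unique.

The marginal term is also nonnegative. Indeed, $e^{-\Phi_n(M)}$ is a limit of ratios of partition functions outside $V_n$. Write each edge weight as $e^{-J}+(1-e^{-J})\mathbf 1\{\text{the ends agree}\}$ and expand. Every term is largest when the values on $S_n$ are constant.

\citet{DSS} prove the following for every finite ferromagnetic Ising model: the change in the mean of a spin caused by switching the boundary condition from minus to plus is largest, among all external fields, at zero field. Consider the conditional law of $Y_u$ given the other states in $V_n$, under two conditions that agree on $V_R(u)$. The common values act as an external field. By the quoted result and Griffiths' inequality, the two conditional means differ by at most twice the zero-field magnetization at the centre of $V_R$ with plus boundary. This tends to zero with $R$, as $J<J_c$. The conditional probabilities are bounded away from $0$ and $1$, so for large $R$ the two log-odds differ by at most $\eta$.

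Now add the sites of $T$ one at a time, first to $M\setminus T$ and then to $\emptyset$. The edge terms in \eqref{score} change identically in the two cases. Hence $\Phi_n(M)-\Phi_n(M\setminus T)\ge\Phi_n(T)-\eta|T|\ge-\eta|T|$.
\end{proof}

In particular, $F_n^-(h)=F_n^+(-h)$ for these boundary terms.

\section{Main results}
\subsection{Three types of fields}

We treat three cases.
\begin{enumerate}
\item $J<J_c$, and the emissions are distinct, symmetric and $\epsilon$-weak.
\item $J>J_c$ in the Gaussian model, with $\epsilon=2\mu$.
\item There is no hidden field. The $h_u$ in \eqref{score} are i.i.d., symmetric and not identically zero, and $\E\exp(|h_u|/\epsilon)\le e$.
\end{enumerate}
The boundary term is any of the three in case 1, and is free or periodic in case 3. In case 2 the lemmas below are needed only with the free term. Positive constants $c,C,\gamma$ depend only on $d$ and $J$, and may change from line to line.

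In each case we divide $\Z^d$ at random into finite {\it cells}. Write $K(u)$ for the cell of $u$. The field will have the form
\begin{equation}\label{cells}
h_u=\zeta_{K(u)}\,\xi_u ,
\end{equation}
where, given the $\sigma$-field $\F$ generated by the cells and by $\xi$, the $\zeta_K$ are independent fair signs.

In case 3 the cells are single sites. In case 1 we use the Edwards--Sokal coupling of $Y$ with the random-cluster configuration $\omega$ of edge parameter $1-e^{-J}$. For the standard properties of $\omega$ used below, see \citet{Gr}. The cells are the open clusters of $\omega$, and $\zeta_K$ is the value of $Y$ on $K$. By symmetry of the emissions, the variables $\xi_u=Y_uh_u$ are i.i.d.\ and independent of $(\omega,Y)$.

In case 2 it suffices to consider the plus phase. Then $Y=+1$ on the union $\I$ of the infinite open clusters of the wired configuration $\omega$, and the finite open clusters carry independent fair signs. Put
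\begin{equation}\label{theta}
h_u(\theta)=\mu Z_u+\mu^2Y_u\mathbf 1\{u\notin\I\}+\theta\mu^2\mathbf 1\{u\in\I\},\qquad0\le\theta\le1 .
\end{equation}
The observed field is $h(1)$. {\em Until \S\ref{sec2}, the field $h$ of case 2 means $h(0)$.} It has the form \eqref{cells}, the cells being the finite open clusters and the single sites of $\I$.

Define the {\it size} and the {\it weight} of a cell by
$$\|K\|=\max\Big\{1,\ \diam K,\ \max_{u\in K}|h_u|/\epsilon\Big\},\qquad w(K)=\sum_{u\in K}|h_u| .$$
Both are $\F$-measurable, and $w(K)\le C\epsilon\|K\|^{d+1}$. For $s=1,2,4,\dots$, call $u$ an {\it $s$-site} if $s\le\|K(u)\|<2s$.

\begin{lemma}\label{rare}
In all three cases, if $s\ge C$ and $u_1,\dots,u_k$ are at mutual distances at least $20s$, then they are all $s$-sites with probability at most $e^{-csk}$.
\end{lemma}
\begin{proof}
If $u$ is an $s$-site, then either $s\le\diam K(u)<2s$, or $|h|\ge\epsilon s$ somewhere in $V_{2s}(u)$. The $|h_u|$ are bounded by i.i.d.\ variables independent of $\omega$, namely by themselves in cases 1 and 3 and by $\mu(|Z_u|+1)$ in case 2. So each site taking the second alternative contributes a factor $Cs^de^{-s}$. It remains to obtain a factor $Ce^{-cs}$ for each site taking the first.

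In case 1, reveal the open clusters of these sites in turn. They must be distinct. Given the earlier ones, the rest of $\omega$ has free boundary condition and is dominated by the unconditioned measure. The required bound follows from exponential decay of correlations for $J<J_c$ \citep{ABF}.

In case 2, call a translate of $V_s$ {\it good} if its open edges contain a cluster that meets all its faces and includes every open path of diameter at least $s$ in the box. For $d\ge3$ and $J>J_c$, the box $V_s$ is good with probability at least $1-Ce^{-cs}$, uniformly in the configuration outside $V_{2s}$. This is due to \citet{Pi} and \citet{Bo}; see also \citet{DGR}. If $s\le\diam K(u)<2s$, then an open path of diameter $s$ starts at $u$. It lies in a box $V_s(z)$ with $z\in s\Z^d\cap V_s(u)$. This box is not good, for otherwise $\diam K(u)\ge2s$. The doubled boxes belonging to different $u_i$ are disjoint, so the bounds multiply.
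\end{proof}

\subsection{Contours}

We repeatedly use the discrete Poincar\'e inequality. If $Q$ is a box whose sides have between $r$ and $2r$ sites, then
\begin{equation}\label{poincare}
\min\{|Q\cap A|,|Q\setminus A|\}\le Cr\,|\{e\in\partial A:e\subset Q\}|.
\end{equation}

\begin{lemma}\label{trace}
If $A\subset V_n$ contains less than half of some face of $V_n$, then $|\partial A|\le C_0|\partial_nA|$, with $C_0$ depending only on $d$.
\end{lemma}
\begin{proof}
Let $B$ be the smaller of $A$ and $V_n\setminus A$. A line perpendicular to a face and starting at a site of $B$ either stays in $B$ across the cube or crosses $\partial_nA$. By \eqref{poincare}, each face thus contains at most $|B|/(2n+1)+|\partial_nA|\le C|\partial_nA|$ sites of $B$. If $B=A$, this bounds the number of edges of $\partial A$ leaving $V_n$. Otherwise it gives $(2n+1)^{d-1}/2\le C|\partial_nA|$, which bounds the number of all edges leaving $V_n$.
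\end{proof}

Put $c_0=J/(2C_0)$, and fix $R$ from Lemma~\ref{boundary} with $\eta=c_0$. Let $y\in\Omega_n^+$ and $M=M(y)\subset V_n$. Link two edges of $\partial M$ if their ends in $M$ are within periodic distance $R$, and consider the connected components under this relation.

Every unit square contains an even number of edges of $\partial M$, all in the same component. Each component is therefore $\partial A$ for a unique finite set $A$. Since the complement of $V_n$ is connected and contains no edge of $\partial M$, we have $A\subset V_n$. We call these sets the {\it contours} of $y$. Their symmetric difference is $M$.

\begin{lemma}\label{gain}
Let $y\in\Omega_n^+$.
\begin{enumerate}[a)]
\item Every minus cluster of width $\ell$ lies in a contour $A$ with $|\partial A|\ge\ell$.
\item For every contour $A$ we have $y^A\in\Omega_n^+$ and
$$H_n(y^A;h^A)\ge H_n(y;h)+c_0|\partial A|.$$
\end{enumerate}
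\end{lemma}
\begin{proof}
a) Join two minus sites at distance one by a lattice path inside a unit cube. The path crosses $\partial M$ an even number of times, always in the same component. So a minus cluster lies inside or outside each contour, and it must lie inside at least one. Some coordinate takes $\ell$ values on the cluster. This gives $\ell$ distinct lines in another direction, each of which crosses $\partial A$.

b) A site of $S_n$ belongs to $T=A\cap S_n$ exactly when its edges leaving $V_n$ are in $\partial A$. Hence $T\subset M$, and the other minus sites of $S_n$ are at periodic distance more than $R$ from $T$. On $S_n$ the reversal only turns minus into plus, so $y^A\in\Omega_n^+$. It removes the disagreements on $\partial_nA$ and creates none, and the field term is unchanged. By \eqref{local} and Lemma~\ref{trace}, the score grows by at least $J|\partial_nA|-c_0|T|\ge c_0|\partial A|$.
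\end{proof}

Let $\A_m(u)$ be the family of sets $A\ni u$ with $|\partial A|=m$ that occur as contours of configurations in $\Omega_n^+$.

\begin{lemma}\label{flip}
We have $|\A_m(u)|\le e^{Cm}$. If $F$ is a 1-Lipschitz function on $\ell^1(V_n)$, then in all three cases
\begin{equation}\label{flipbound}
\P\Big(\max_{A\in\A_m(u)}\big[F(h^A)-F(h)\big]>C\epsilon m\Big)\le Ce^{-cm^\gamma}.
\end{equation}
\end{lemma}
\begin{proof}
{\em Step 1: locating a contour.} Let $A\in\A_m(u)$. Some edge of $\partial A$ is within distance $m$ of $u$. Starting there, traverse a spanning tree of the linked edges. This gives a list of at most $2m$ sites of $V_n$ that contains an end of every edge of $\partial A$. Consecutive sites are within periodic distance $R+2$.

For an integer $1\le b\le Cm$, retain every $b$th site and surround it by a periodic ball of radius $Cb$. It follows that the sites of $V_n$ within distance $b$ of $\partial A$ lie in a member $U$ of a deterministic family $\mathcal U_b$, where
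\begin{equation}\label{cover}
|U|\le Cmb^{d-1},\qquad\log|\mathcal U_b|\le C\log m+C(m/b)\log(2b).
\end{equation}

{\em Step 2: coarse graining.} For $r=1,2,4,\dots$, tile $\Z^d$ by cubes of side $r$. Let $A_r$ be the union of the tiles more than half of whose sites are in $A$. Thus $A_1=A$. By \eqref{poincare}, $|A\triangle A_r|\le Crm$, and this set lies within distance $r$ of $\partial A$.

Consider the pairs of adjacent tiles with exactly one member in $A_r$. These pairs determine $A_r$. By \eqref{poincare}, each contains at least $cr^{d-1}$ edges of $\partial A$, so there are at most $Cm/r^{d-1}$ of them. In particular, $A_r$ is empty unless $r^{d-1}\le Cm$.

For such $r$, use \eqref{cover} with $b=r^{d-1}$. Every one of the pairs meets $U$, so they are chosen from $C|U|$ candidates. The logarithm of the number of possible $A_r$ is therefore at most
\begin{equation}\label{entropy}
C\log m+Cmr^{1-d}\log(2r)\le Cmr^{-7/4}.
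\end{equation}
Here we used $d\ge3$, which also gives $mr^{-7/4}\ge cm^{1/8}$. Taking $r=1$ proves the first assertion.

{\em Step 3: large cells near a contour.} This step resembles the estimates for greedy lattice animals in \citet{CGGK}. Put $p=4d+4$, and let $s_1$ be a large power of two. Let $\mathcal G\in\F$ be the following event: for every $A\in\A_m(u)$ and every $s\ge s_1$, at most $ms^{-p}$ of the $s$-sites of $V_n$ lie within distance $s^p$ of $\partial A$. We claim that
\begin{equation}\label{goodcells}
\P(\mathcal G^c)\le Ce^{-cm^\gamma}.
\end{equation}

Put $b=s^{2p}$. If $b>m$, all the sites in question are within periodic distance $Cb$ of $u$. By Lemma~\ref{rare}, the probability that any of them is an $s$-site is at most $Cb^de^{-cs}$.

If $b\le m$, a violation produces $k$ sites, all $s$-sites and at mutual distances at least $20s$, in some $U\in\mathcal U_b$. Here
$$k=\lceil ms^{-p}(41s)^{-d}\rceil\ge cm^{3/8}.$$
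By \eqref{cover}, there are at most $e^{Ck}$ choices of $U$, and at most $(e|U|/k)^k\le s^{Ck}$ choices of the sites. Lemma~\ref{rare} bounds the probability by $e^{-csk/2}$ when $s_1$ is large. Summing both bounds over $s$ gives \eqref{goodcells}.

{\em Step 4: reversing whole cells.} For each cell meeting $V_n$, call its lexicographically first site in $V_n$ its {\it root}. For a set $B$, let $[B]$ be the union of the cells with roots in $B$.

A site $z\in V_n\cap(A\triangle[A])$ and its root lie on different sides of $\partial A$. Hence $z$ is within distance $\|K(z)\|$ of $\partial A$. At most $Cm$ such sites have $\|K(z)\|<s_1$. On $\mathcal G$ we obtain
\begin{equation}\label{crossing}
|F(h^A)-F(h^{[A]})|\le C\epsilon m+\sum_{s\ge s_1}4\epsilon s\cdot ms^{-p}\le C\epsilon m .
\end{equation}

Next let $D=V_n\cap(A_r\triangle A_{2r})$. It has at most $Crm$ sites, all within distance $2r$ of $\partial A$. Apply $\mathcal G$ to the $s$-sites with $s\ge s_1$ and $s^p\ge2r$. All other sites have cells of size at most $Cr^{1/p}$. Therefore, on $\mathcal G$,
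\begin{align}\label{variance}
\sum_{z\in D}w(K(z))^2&\le C\epsilon^2\Big(rm\cdot r^{(2d+2)/p}+\sum_{s\ge s_1}s^{2d+2}ms^{-p}\Big)\nonumber\\
&\le C\epsilon^2r^{3/2}m .
\end{align}

Condition on $\F$ and on the signs of the cells with roots outside $D$. The difference $F(h^{[A_r]})-F(h^{[A_{2r}]})$ changes sign when all remaining signs are reversed, so its conditional mean is zero. Reversing a single $\zeta_K$ changes it by at most $4w(K)$. By the bounded differences inequality and \eqref{variance}, on $\mathcal G$ it exceeds $C_1\epsilon mr^{-1/8}$ with conditional probability at most $\exp(-cC_1^2mr^{-7/4})$.

For large $C_1$, \eqref{entropy} permits a union bound over all $r$ and all pairs $(A_r,A_{2r})$. Its total is at most $Ce^{-cm^{1/8}}$. Outside that event, summing the differences over $r$ gives $F(h^{[A]})-F(h)\le C\epsilon m$ for every $A$. Together with \eqref{goodcells} and \eqref{crossing}, this proves \eqref{flipbound}.
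\end{proof}

The next lemma concerns the plus class alone, whether or not that class has the larger free energy.

\begin{lemma}\label{small}
There are $\beta_0<\infty$ and $\epsilon_0>0$ such that the following holds in all three cases for $\beta_0\le\beta\le\infty$ and $\epsilon\le\epsilon_0$. For $u\in V_n$ and $\ell\ge1$ there is an event $E_n(u,\ell)$ of probability at least $1-Ce^{-cm^\gamma}|_{m=\ell}$ on which
\begin{equation}\label{peierls}
\nu_n^+(u\text{ lies in a minus cluster of width at least }\ell)\le e^{-\beta c_0\ell/4}\le\tfrac14 .
\end{equation}
On this event, \eqref{peierls} remains true for every field $h'$ with $\|h'-h\|_1\le c_0\ell/8$. Moreover, $\P(E_n(u,1))\to1$ as $\epsilon\to0$, uniformly in $n$, $u$ and $\beta$.
\end{lemma}
\begin{proof}
Let $E_n(u,\ell)$ be the event that
$$F_n^+(h^A)-F_n^+(h)\le c_0m/4\quad\text{for all }m\ge\ell\text{ and }A\in\A_m(u).$$
Its probability is bounded by summing \eqref{flipbound} over $m\ge\ell$. For the last assertion, use \eqref{flipbound} for large $m$. For each of the finitely many other $m$, use $F_n^+(h^A)-F_n^+(h)\le2\sum_A|h_z|$ together with $|A|\le m^2$, $\E|h_z|\le C\epsilon$ and $|\A_m(u)|\le e^{Cm}$.

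On $E_n(u,\ell)$, the same differences for $h'$ are at most $c_0m/2$. The map $y\mapsto y^A$ is injective. So by Lemma~\ref{gain}b, a given $A\in\A_m(u)$ is a contour with $\nu_n^+$-probability at most $e^{-\beta c_0m/2}$. For $\beta=\infty$ this says that no maximizer has $A$ as a contour. Sum over $A$ and $m\ge\ell$, and apply Lemma~\ref{gain}a.
\end{proof}

Conditioning on the states in $S_n$ shows that $\nu_n^+$ is dominated by $\pi^+_{V_{n-1}}$. The minus sets of $v^+_{V_{n-1}}$ increase to that of $v^+$. Hence, when $\beta=\infty$ and there are no ties,
\begin{equation}\label{plusstate}
\P(u\text{ lies in a minus cluster of $v^+$ of width at least }\ell)\le Ce^{-c\ell^\gamma},
\end{equation}
and $\P(v_u^+=1)\to1$ as $\epsilon\to0$.

\begin{lemma}\label{sandwich}
In the setting of Lemma~\ref{small}, suppose that $V_{3\ell}(u)\subset V_n$ and that $E_n(z,\ell)$ holds for all $z\in V_{3\ell}(u)$. Put $q_\ell=2|V_{3\ell}|e^{-\beta c_0\ell/4}$. Let $\varphi$ be an increasing function of the states in $V_\ell(u)$ with $|\varphi|\le1$. Then, for every field $h'$ with $\|h'-h\|_1\le c_0\ell/8$,
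$$\pi^+(\varphi)-q_\ell\le\nu_n^+(\varphi)\le\pi^+_{V_\ell(u)}(\varphi)+q_\ell .$$
\end{lemma}
\begin{proof}
Reveal the states outside $V_{3\ell-1}(u)$. Then keep revealing the neighbours of revealed minus sites for as long as possible. Let $U$ be the set left unrevealed. All its outer neighbours are plus. Since $U$ misses $S_n$, neither $\Phi_n$ nor membership of $\Omega_n^+$ depends on the states in $U$. Their conditional law is therefore $\pi_U^+$.

Unless a minus cluster of width at least $\ell$ meets $V_{3\ell}(u)$, we have $U\supset V_\ell(u)$, and then $\pi^+(\varphi)\le\pi_U^+(\varphi)\le\pi^+_{V_\ell(u)}(\varphi)$. By \eqref{peierls}, the exception has probability at most $q_\ell/2$.
\end{proof}

\subsection{Case 1}

We now determine which class wins. Let $W$ be a standard Brownian motion.

\begin{lemma}\label{clt}
Consider case 1 or 3, with $\beta_0\le\beta\le\infty$ and $\epsilon\le\epsilon_0$, where $\epsilon_0$ is decreased if necessary. There is $\sigma\in(0,\infty)$ such that
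\begin{equation}\label{brown}
\Big(\frac{\Gamma_{\lfloor nt\rfloor}}{\sigma|V_n|^{1/2}}\Big)_{t>0}\ \Longrightarrow\ \big(W(t^d)\big)_{t>0}
\end{equation}
in finite-dimensional distributions. The same limit holds conditionally on any fixed event of positive probability.
\end{lemma}
\begin{proof}
Tile $\Z^d$ by cubes $Q$ of side $L$, and let $Q^\circ$ be the union of the cells contained in $Q$. Put
$$\Gamma_Q=G^+_{Q^\circ}(h)-G^-_{Q^\circ}(h)=G^+_{Q^\circ}(h)-G^+_{Q^\circ}(-h),\qquad\sigma_L^2=L^{-d}\,\E\Gamma_Q^2 .$$

{\em Step 1: the sum over tiles.} Given $\F$, the $\Gamma_Q$ are independent and symmetric. By \eqref{surface} they are bounded by $2dJL^d$. Their conditional variances form a stationary ergodic family, because $\omega$ is mixing and $\xi$ is i.i.d. The ergodic theorem and the Lindeberg theorem give \eqref{brown}, conditionally on $\F$, with $\Gamma_n$ replaced by $\sum_{Q\subset V_n}\Gamma_Q$ and $\sigma$ by $\sigma_L$. Step 3 shows that $\sigma_L>0$.

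Fixing the signs of finitely many cells does not affect this limit. By approximation in $L^1$, it therefore also holds conditionally on any event of positive probability.

{\em Step 2: approximation.} We show that
\begin{equation}\label{approx}
\lim_{L\to\infty}\limsup_{n\to\infty}\ |V_n|^{-1}\,\E\Big(\Gamma_n-\sum_{Q\subset V_n}\Gamma_Q\Big)^2=0 .
\end{equation}
Let $\Psi=F_n^+-\sum_{Q\subset V_n}G^+_{Q^\circ}$ and $\Delta_K=\Psi(h)-\Psi(h^K)$. The difference in \eqref{approx} is $\Psi(h)-\Psi(-h)$, and its two terms have the same law given $\F$. By the Efron--Stein inequality for the signs $\zeta_K$, its second moment is at most
$$4\,\E\operatorname{Var}(\Psi\mid\F)\le\sum_{u\in V_n}\E\Delta_{K(u)}^2 .$$
We have $|\Delta_K|\le4w(K)$, and $w(K(u))$ has all moments by Lemma~\ref{rare}.

Fix $\ell$. Call $u$ {\it regular} if all of the following hold:
\begin{itemize}
\item $K(u)\subset V_\ell(u)$ and $2w(K(u))\le c_0\ell/8$;
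\item $V_{3\ell}(u)\subset Q^\circ$ for some tile $Q\subset V_n$;
\item $E_n(z,\ell)$ occurs for every $z\in V_{3\ell}(u)$.
\end{itemize}
The expected proportion of irregular sites tends to zero as first $n$, then $L$, and then $\ell$ tend to infinity. By the Cauchy--Schwarz inequality, so does their contribution to \eqref{approx}.

For regular $u$, multiply the field on $K(u)$ by $t\in[-1,1]$ and differentiate $\Psi$ in $t$. Lemma~\ref{sandwich} applies along the whole segment. Also, $\pi^+_{Q^\circ}$ lies between $\pi^+$ and $\pi^+_{V_\ell(u)}$. With the Gibbs means taken in the modified field, we get
$$|\Delta_{K(u)}|\le\int_{-1}^1\sum_{z\in K(u)}|h_z|\Big(\pi^+_{V_\ell(u)}(y_z)-\pi^+(y_z)+q_\ell\Big)\,dt .$$
The law of the right side does not depend on $u$, $n$ or $L$. By dominated convergence it tends to zero in $L^2$ as $\ell\to\infty$. This proves \eqref{approx}.

The triangle inequality in $L^2$ now shows that $\sigma_L$ is a Cauchy sequence. Call its limit $\sigma$. It remains to bound $\sigma_L$ from below.

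{\em Step 3: positivity.} The argument is a form of the variance bound of \citet{AW}. Let $D_u(t)=\pi^+(y_u)-\pi^-(y_u)\ge0$, computed with $h_u$ replaced by $t$.

On $E_n(0,1)\cap\{|h_0|\le c_0/16\}$, Lemma~\ref{small} gives $\pi^+_{V_{n-1}}(y_0)\ge1/2$ whenever $h_0$ is replaced by a value $|t|\le c_0/16$. The event that all these inequalities hold decreases with $n$. So they hold for $\pi^+$ with probability tending to one as $\epsilon\to0$. Applying the same argument to $-h$, we find that the event
$$B=\{D_0(t)\ge1\text{ for all }|t|\le c_0/16\}$$
has probability tending to one.

The probability that $K(0)=\{0\}$ is at least $e^{-2dJ}$. For small $\epsilon$, this event therefore meets $B$ with positive probability. Given $K(0)=\{0\}$, the variable $h_0$ is independent of the rest of the field, hence of $B$, and is not identically zero. Thus
$$a=\E\Big[\mathbf 1\{K(0)=\{0\}\}\,\frac12\int_{-|h_0|}^{|h_0|}D_0(t)\,dt\Big]>0 .$$

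The variables $\chi_u=\mathbf 1\{K(u)=\{u\}\}\sgn h_u$ are orthogonal and have norm at most one. For $u\in Q^\circ$, the derivative of $\Gamma_Q$ in $h_u$ is $\pi^+_{Q^\circ}(y_u)-\pi^-_{Q^\circ}(y_u)\ge D_u(h_u)$. Averaging over the sign of $h_u$ gives $\E\chi_u\Gamma_Q\ge a$ for every $u\in Q$. Bessel's inequality yields $\sigma_L\ge a$.
\end{proof}

We record a consequence. If $B_k$ are events such that $\P(B\cap B_k)\to\P(B)/2$ for every event $B$, and $B_k'$ are events of probability at least $1-\delta$, then
\begin{equation}\label{io}
\P(B_k\cap B_k'\text{ occurs infinitely often})\ge1-2\delta .
\end{equation}
Indeed, let $B$ be the event that $B_k\cap B_k'$ occurs for no $k\ge k_0$. Then $\P(B\cap B_k)\le\delta$ for $k\ge k_0$, so $\P(B)\le2\delta$. By Lemma~\ref{clt}, we may take $B_k=\{\pm\Gamma_{n_k}>t\}$ for any fixed $t$ and any $n_k\to\infty$. In particular, almost surely
\begin{equation}\label{oscillate}
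\limsup_k\Gamma_{n_k}=+\infty,\qquad\liminf_k\Gamma_{n_k}=-\infty .
\end{equation}

\begin{theorem}\label{case1}
Let $d\ge3$ and $0<J<J_c$. There are $\epsilon_0>0$ and $\kappa<\infty$ such that the following holds for all distinct, symmetric and $\epsilon_0$-weak emissions, with $\beta=\infty$.
\begin{enumerate}[a)]
\item For every deterministic sequence $n_k\to\infty$, almost surely no choice of Viterbi alignments on $V_{n_k}$ converges.
\item Suppose that $h_0$ has no atoms. Then almost surely $v^+\ne v^-$, and for all large $n$ the Viterbi alignment on $V_n$ equals $v^{\sgn\Gamma_n}$ at every site farther than $(\log n)^\kappa$ from $S_n$. The statistic $\Gamma_n$ obeys \eqref{brown}, and the limit points of the alignments are exactly $v^+$ and $v^-$.
\end{enumerate}
The same holds if the marginal boundary term is replaced by the free or the periodic one.
\end{theorem}
\begin{proof}
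a) Consider the square $\Sigma=\{-\ell,\dots,\ell\}^2\times\{0\}^{d-2}$. By planar duality, every configuration has a path of constant sign, with steps of distance one, joining two opposite sides of $\Sigma$.

Let $B_k'$ be the event that $E_{n_k}(z,\ell)$ holds for all $z\in\Sigma$, both for $h$ and for $-h$. For $n_k\ge\ell$ its probability is at least $1-\delta_\ell$, where $\delta_\ell\to0$. On $B_k'\cap\{\Gamma_{n_k}>0\}$, no Viterbi alignment has a minus crossing of $\Sigma$. On $B_k'\cap\{\Gamma_{n_k}<0\}$, none has a plus crossing, so each has a minus crossing.

By \eqref{io}, both events occur infinitely often with probability at least $1-4\delta_\ell$. In that case the restrictions to $\Sigma$ cannot stabilize, however ties are broken. Let $\ell\to\infty$.

b) By \eqref{plusstate} and the remark following it, $\E v_0^+=-\E v_0^->0$ for small $\epsilon_0$. Ergodicity gives $v^+\ne v^-$ almost surely.

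Take $\kappa>1/\gamma$ and $\ell_n=\lfloor(\log n)^\kappa\rfloor$. Apply the Borel--Cantelli lemma to Lemma~\ref{small} and \eqref{plusstate}. Almost surely, for all large $n$, the maximizer $v$ in $\Omega_n^+$ and the configuration $v^+$ have no minus cluster of width at least $\ell_n$ meeting $V_n$.

Both configurations are optimal on $V_{n-1}$. By Lemma~\ref{exchange}, every component of $\{v>v^+\}$ or $\{v<v^+\}$ in $V_n$ reaches $S_n$. Each such component lies in a minus cluster of $v^+$ or of $v$, and hence within distance $\ell_n$ of $S_n$. The minus class is treated by symmetry. Finally, $\Gamma_n\ne0$ because there are no ties, and both signs recur by \eqref{oscillate}.
\end{proof}

\begin{corollary}\label{cor}
Assume the hypotheses of Theorem~\ref{case1}.
\begin{enumerate}[a)]
\item The proportion of volume increments at which the plus class wins,
\begin{equation}\label{arcsine}
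\frac1{|V_N|}\sum_{n\le N}|S_n|\,\mathbf 1\{\Gamma_n>0\},
\end{equation}
converges in distribution to the arcsine law on $[0,1]$.
\item In the Gaussian model, let $\hat\mu_n$ be the mean of the observations that the Viterbi alignment on $V_n$ labels $+1$. Almost surely, $\hat\mu_n$ has exactly two limit points.
\end{enumerate}
\end{corollary}
\begin{proof}
a) Up to a vanishing error, \eqref{arcsine} equals $\int_0^1\mathbf 1\{\Gamma_{\lfloor Nt\rfloor}>0\}\,d(t^d)$. By \eqref{brown} and bounded convergence, its moments converge to those of the time that $W$ spends above zero during $[0,1]$. L\'evy's arcsine law applies.

b) Put $\rho=\P(v_0^+=1)$ and $b=\E[X_0;v_0^+=1]$. We have $1/2<\rho<1$, the upper bound because a very negative $X_0$ forces $v_0^+=-1$.

Given everything except $Z_0$, the event $\{v_0^+=1\}$ says that $Z_0$ exceeds a finite threshold. Thus $\E[Z_0;v_0^+=1]>0$. The FKG inequality gives $\E[Y_0;v_0^+=1]\ge0$, and so $b>0$. By symmetry and $\E X_0=0$, we also have $\P(v_0^-=1)=1-\rho$ and $\E[X_0;v_0^-=1]=b$. Theorem~\ref{case1}b and the ergodic theorem show that the limit points are $b/\rho$ and $b/(1-\rho)$.
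\end{proof}

The statistic $\hat\mu_n$ is one step of Viterbi training started from the true parameters. The adjustment of \citet{LK08} relies on the limit of that step, and here there is no such limit. \citet{GPS} observed numerically that exact maximum a posteriori restorations can be heavily oversmoothed. Theorem~\ref{case1} shows that for $d\ge3$ and a weak signal the dominant label also keeps changing as the image grows.

\subsection{Case 2}\label{sec2}

\begin{theorem}\label{case2}
Let $d\ge3$ and $J>J_c$. There is $\mu_0>0$ such that, in the Gaussian model with $0<\mu\le\mu_0$, almost surely every site has a barrier. Hence the Viterbi alignments converge to the same limit along every increasing sequence of finite windows exhausting $\Z^d$.
\end{theorem}
\begin{proof}
Assume the plus phase and use the fields \eqref{theta}. Write $v^\pm(\theta)$ for the corresponding extreme configurations. They increase with $\theta$, and for each $\theta$ there are almost surely no ties.

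For almost every $\theta$, the derivative of $G^+_{V_n}(h(\theta))-G^-_{V_n}(h(\theta))$ is at least
$$\mu^2\sum_{u\in V_n\cap\I}\big(v_u^+(\theta)-v_u^-(\theta)\big).$$
Integrate, take expectations, and use \eqref{surface} and stationarity:
$$2\mu^2|V_n|\int_0^1\P\big(0\in\I,\ v_0^+(\theta)\ne v_0^-(\theta)\big)\,d\theta\le2J|\partial V_n| .$$
Letting $n\to\infty$, we find $\theta\in(0,1)$ at which the integrand vanishes.

We next remove the condition $0\in\I$. Let $a(\omega)$ be the probability that $v_0^+(\theta)\ne v_0^-(\theta)$, taken over $Z$ and the signs of the finite open clusters of $\omega$. Obtain $\omega'$ by opening a finite path from $0$ to $\I$. This affects only finitely many finite clusters. If the other clusters keep their signs, the mean of the Gaussian field $h(\theta)$ changes at finitely many sites, and its null sets are unchanged. So $a(\omega)>0$ implies $a(\omega')>0$.

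There are countably many finite paths. By the finite energy property of $\omega$, opening a fixed path maps an event of positive probability to an event of positive probability. Hence $\P(a>0)>0$ would imply $\P(a>0,\ 0\in\I)>0$, contrary to the choice of $\theta$. By stationarity, $v^+(\theta)=v^-(\theta)$ almost surely. Therefore
$$v^-(1)\ge v^-(\theta)=v^+(\theta)\ge v^+(0).$$

By \eqref{plusstate}, the minus clusters of $v^+(0)$ are finite when $\mu$ is small. So are those of $v^-(1)$. Every component of $\{v^+(1)>v^-(1)\}$ is then finite, and Lemma~\ref{exchange} shows that there is none. Thus $v^+(1)=v^-(1)$, and every site has a barrier. The minus phase is symmetric, and mixtures follow.
\end{proof}

The two cases differ through the set $\I$. For $J>J_c$ it gives the evidence a bias proportional to the volume, which eventually outweighs any boundary. For $J<J_c$ there is no such bias. The two classes are then separated by fluctuations of order $n^{d/2}$, whereas an interface between them costs order $n^{d-1}$.

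\subsection{Case 3 (the random field Ising model)}

Let $\nu_n$ be the Gibbs distribution of \eqref{score} on all configurations of $V_n$. Convergence of distributions on configurations is understood locally.

\begin{theorem}\label{case3}
Let $d\ge3$ and $J>0$, and use the free or the periodic boundary. There are $\beta_0<\infty$ and $\epsilon_0>0$ with the following property. Let $\beta_0\le\beta\le\infty$, and let the $h_u$ be i.i.d., symmetric and not identically zero, with $\E\exp(|h_0|/\epsilon_0)\le e$. Then $\pi^+\ne\pi^-$ almost surely, and:
\begin{enumerate}[a)]
\item The pair $(h,\nu_n)$ converges in distribution to $(h,\pi^s)$, where $s$ is a fair sign independent of $h$. In other words, the metastate is $\frac12\delta_{\pi^+}+\frac12\delta_{\pi^-}$.
\item For every deterministic $n_k\to\infty$, almost surely both $\pi^+$ and $\pi^-$ are limit points of $\nu_{n_k}$.
\item The statistic $\Gamma_n$ obeys \eqref{brown}, and \eqref{arcsine} converges in distribution to the arcsine law.
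\end{enumerate}
\end{theorem}
\begin{proof}
Step 3 of Lemma~\ref{clt} shows that $\pi^+(y_0)>\pi^-(y_0)$ with positive probability. By ergodicity, $\pi^+\ne\pi^-$ almost surely.

Apply Lemma~\ref{sandwich} with $u=0$ and $\ell=\lfloor n/3\rfloor$. By the Borel--Cantelli lemma and symmetry, $\nu_n^\pm\to\pi^\pm$ almost surely. Now
$$\nu_n=\alpha_n\nu_n^++(1-\alpha_n)\nu_n^-,\qquad\alpha_n=\big(1+e^{-\beta\Gamma_n}\big)^{-1}.$$
For $\beta=\infty$, read $\alpha_n=\mathbf 1\{\Gamma_n>0\}$ when $\Gamma_n\ne0$. Part a) follows from the conditional form of Lemma~\ref{clt}, and part b) from \eqref{oscillate}. Part c) follows from Lemma~\ref{clt} as in Corollary~\ref{cor}a.
\end{proof}

That $\pi^+\ne\pi^-$ at low temperature and weak disorder is the theorem of \citet{Im} and \citet{BK}, reproved by \citet{DZ}. What Theorem~\ref{case3} adds is the way a symmetric boundary chooses between these states.

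The closest earlier results concern other models. For the mean-field model, random limiting states were found by \citet{APZ}, and the metastates and the arcsine law by \citet{Ku}. For short-range models with randomness confined to the boundary, chaotic size dependence was proved by \citet{EMN} and \citet{ENS}. \citet{Ch24} treats a bulk field whose strength vanishes as the volume grows. \citet{Ch19} proves a central limit theorem for the free energy itself, also by exploiting the locality of its derivatives.

\section{Conclusion}

Theorems~\ref{case1} and~\ref{case2} together give the following answer to the question posed in the introduction.

\begin{theorem}\label{main}
Consider the Gaussian model on $\Z^d$, $d\ge3$, with $J>0$ and $J\ne J_c$. There is $\mu_0=\mu_0(d,J)>0$ such that, for $0<\mu\le\mu_0$:
\begin{enumerate}[a)]
\item If $J>J_c$, then almost every realization has a barrier at every site, and has an infinite Viterbi alignment.
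\item If $J<J_c$, then almost no realization has an infinite Viterbi alignment. The alignments on $V_n$ have exactly two limit points, and the choice between them follows the sign of the statistic $\Gamma_n$, which has the Brownian limit \eqref{brown}.
\end{enumerate}
\end{theorem}

The proofs do not cover $J=J_c$, where the open clusters do not have the tails required by Lemma~\ref{rare}. Signals of moderate strength and asymmetric emissions also remain untreated.

\end{document}
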